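\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hR}{\hat R_n}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Generalization Bounds for Discriminative Similarity:\\
Linear in the Inverse Margin and Free of the Number of Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discriminative similarity for clustering and semi-supervised learning is derived from a generalization bound for a kernel classifier whose weights form a probability vector on the data. For $n$ points, $c$ classes, margin $\gamma$ and regularizer at most $B^2$, the bound of Yang et al.\ has order $c^2B/(\gamma\sqrt n)$. Later margin bounds reduce the dependence on $c$, but keep the complexity $B^2/\gamma^2$, which is optimal for a Hilbert ball. We show that this classifier can be quadratically less complex than the ball containing it. At empirical error $\tau$, its generalization gap is $O(\sqrt{\tau D/n}+D/n)$, where
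\[
D=\min\Big\{\frac{B^2L}{\gamma^2},\ \frac{\sqrt{L\ell}}{\gamma}\Big\},
\qquad \ell=\ln(e+n\gamma),\qquad L=\min\{\ln(e/\tau),\ell\}.
\]
There is no dependence on the number of classes, the dimension or the bandwidth. A lower bound for the Gaussian kernel matches this rate, including its logarithms, up to an absolute constant. At the cost of a logarithmic factor, the linear dependence on $1/\gamma$ extends to the usual multi-class margin, to indefinite similarities, and to all hypothetical labelings simultaneously.
\end{abstract}

\section{Introduction}

Graph-based methods for clustering and semi-supervised learning are only as good as the similarity on their edges. Yang et al.~\cite{Yang17} proposed to learn that similarity from a generalization bound. Each candidate labeling defines a weighted kernel classifier, and the empirical term in its error bound yields a weighted cut between the classes. Their main theorem states that, with probability at least $1-\delta$,
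\begin{equation}\label{eq:old}
R(f)\le \hR(f)+\frac{8(2c-1)cB}{\gamma\sqrt n}
+\Big(\frac{8\sqrt2\,Bc(2c-1)}{\gamma}+1\Big)\sqrt{\frac{\ln(4/\delta)}{2n}}.
\end{equation}
The notation is recalled in Section~\ref{sec:framework}. The later version by Yang and Li~\cite{YangLi} has the same order.

General margin theory improves \eqref{eq:old} in two ways. First, the factor $c^2$, which comes from \cite{KP}, has been reduced to $c$ \cite{KMS}, to $\sqrt c$ \cite{Lei15,Maurer}, and to a power of $\ln(cn)$ \cite{Lei19}. Second, the gap shrinks with the empirical error. For two classes, Larsen and Schalburg~\cite{LS} found the exact trade-off over a Hilbert ball, matching the lower bound of Gr{\o}nlund, Kamma and Larsen~\cite{GKL}. For the output of the hard-margin SVM, a further logarithm can be removed \cite{HK}. In all these results the complexity is quadratic in $1/\gamma$.

In this paper we determine the order of the gap for the classifier in \eqref{eq:old}. We use the facts that its weights are nonnegative, sum to one, and sit on the sample points. The table shows the two extreme cases at fixed confidence. Theorems~\ref{thm:upper} and~\ref{thm:lower} also cover every empirical error in between.
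\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lcc}
\hline
& any empirical error & zero empirical error\\
\hline
Yang et al.~\cite{Yang17} & $\dfrac{c^2B}{\gamma\sqrt n}$ & same\\
Lei et al.~\cite{Lei19} & $\dfrac{B\,\mathrm{polylog}(cn)}{\gamma\sqrt n}$ & same\\
Larsen--Schalburg~\cite{LS}, $c=2$ & $\dfrac{B}{\gamma\sqrt n}$ &
$\dfrac{B^2\ln(e+n\gamma^2/B^2)}{\gamma^2n}$\\
This paper, any $c$ &
$\min\Big\{\dfrac{B}{\gamma\sqrt n},\dfrac{\ln^{1/4}(e+n\gamma)}{\sqrt{\gamma n}}\Big\}$ &
$\dfrac{\ln(e+n\gamma)}{\gamma n}$\\[4pt]
\hline
\end{tabular}
\end{center}
For example, take $B=1$ and $\gamma=n^{-1/2}$. None of the earlier bounds tends to zero. The true orders are $(\ln n/n)^{1/4}$ and $\ln n/\sqrt n$.

Our analysis is related to several earlier ideas. We approximate the classifier by Maurey's sampling argument \cite{Pisier}, treat the sampled points as a compression set \cite{GHS}, and apply a margin bound to the residual. Centering a margin bound at a classifier built from part of the data appears in \cite{APS}. Maurey's theorem and operator factorization were used to bound covering numbers of linear classes in \cite{WSS}, and of convex combinations of kernels, through eigenvalue decay, in \cite{SWS}. The closest geometric precedent is due to Phillips and Tai~\cite{PT}. They used positive definiteness to obtain $\eps$-coresets of size $O(\sqrt{d\ln(1/\eps)}/\eps)$ for kernel density estimates in $\R^d$. These works already point to a linear dependence on the inverse accuracy. Our contribution is the exact, dimension-free and class-free generalization rate, together with its lower bound.

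Section~\ref{sec:framework} fixes the setting. Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds. Section~\ref{sec:general} treats general similarities, and Section~\ref{sec:app} returns to clustering and semi-supervised learning. The lemmas and theorems are proved in the appendix. The letter $C$ denotes an absolute constant whose value may change between occurrences.

\section{Discriminative Similarity Framework}\label{sec:framework}

We use the classification model of \cite{Yang17}. The labeled points $z_i=(x_i,y_i)$, $1\le i\le n$, are drawn independently from a distribution $P$ on $\R^d\times[c]$, where $[c]=\{1,\dots,c\}$ and $c\ge2$. We write $Pu$ and $P_nu$ for the population and sample means of a function $u$.

Let $K$ be a continuous positive semi-definite (PSD) kernel with $K\ge0$ and $K(x,x)=1$. The Gaussian kernel used in \cite{Yang17} is an example. For weights in the simplex $\Lambda=\{\alpha\in\R^n:\alpha\ge0,\ \sum_i\alpha_i=1\}$, the class scores and the kernel classifier are
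\[
h(x,y)=\sum_{i:\,y_i=y}\alpha_iK(x,x_i),\qquad f(x)\in\arg\max_y h(x,y).
\]
Ties are broken by any measurable rule. The generalization error is $R(f)=P\{(x,y):f(x)\ne y\}$.

Let $\phi$ be the feature map of $K$ into its separable Hilbert space $H$, and put $w_y=\sum_{i:y_i=y}\alpha_i\phi(x_i)$. The regularizer is
\[
\Omega(\alpha)=\sum_y\|w_y\|^2=\sum_i\alpha_ih(x_i,y_i)\le1 .
\]
With $\Phi(t)=\min\{1,(1-t)_+\}$, the empirical error in \eqref{eq:old} is
\begin{equation}\label{eq:emp}
\hR(f)=P_n\Phi(M/\gamma),\qquad M(x,y)=h(x,y)-\sum_{y'\ne y}h(x,y').
\end{equation}
The sum over competing classes is what produces a pairwise similarity. For $c=2$, $M$ is the usual margin.

\section{Sharp Generalization Bound for Kernel Classifier}\label{sec:upper}

We measure function classes by a normalized worst-case Rademacher complexity.

\begin{definition}
For a class $\cU$ of real functions and independent uniform signs $\sigma_i$, let
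\[
\omega(\cU)=\sup_{k\ge1}\ \sup_{z'_1,\dots,z'_k}\ \frac1{\sqrt k}\,
\E\sup_{u\in\cU}\sum_{i=1}^k\sigma_iu(z'_i).
\]
\end{definition}

The vector $\sum_yw_y$ can have norm $\sqrt{c\,\Omega(\alpha)}$, so a direct analysis of $M$ depends on $c$. We avoid this by giving the competing classes random signs. Let $\cG=H\oplus(\R^c\otimes H)$, and define the unit vectors $\Psi(x,y)=2^{-1/2}(\phi(x),e_y\otimes\phi(x))$. For $s\in\{\pm1\}^c$ put
\[
v_s=\sqrt2\Big(-\sum_ys_yw_y,\ \sum_y(1+s_y)\,e_y\otimes w_y\Big),
\]
so that
\begin{equation}\label{eq:signs}
\ip{v_s}{\Psi(x,y)}=h(x,y)-\sum_{y'\ne y}s_{y'}h(x,y').
\end{equation}

\begin{lemma}\label{lem:signs}
Let $s$ be uniform on $\{\pm1\}^c$. Then $\E\|v_s\|^2=6\,\Omega(\alpha)$ and $\min_s\ip{v_s}{\Psi}=\ip{v_{\one}}{\Psi}=M$. At every point $(x,y)$ with $f(x)\ne y$,
\[
\E\min\{\ip{v_s}{\Psi},\ip{v_{-s}}{\Psi}\}\le0,
\qquad \Pr[\ip{v_s}{\Psi}\le0]\ge\tfrac14 .
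\]
\end{lemma}

This leads to the following classes. Fix a measurable offset $a:\R^d\times[c]\to\R$ and write $g_v=a+\ip v\Psi$. An \emph{$r$-pair} is a pair $(v,v')$ of random vectors in $\cG$, taking finitely many values, with $\E\|v\|^2\le r^2$ and $\E\|v'\|^2\le r^2$. For an $r$-pair, let $\mu(z)$ be the mean and $\underline g(z)$ the least value of the random variable $\min\{g_v(z),g_{v'}(z)\}$. Put
\[
\cB=\{z:\ \mu(z)\le0,\ \Pr[g_v(z)\le0]\ge\tfrac14\}.
\]

\begin{lemma}\label{lem:rad}
As $(v,v')$ ranges over all $r$-pairs, the class of functions $\mu$ has $\omega\le2r$. If $\varphi:\R\to\R$ is $\beta$-Lipschitz, the class of functions $z\mapsto\E\varphi(g_v(z))$ has $\omega\le\beta r$.
\end{lemma}

The next lemma gives a bound that improves with the empirical error. Its proof uses Gaussian perturbation as in PAC-Bayesian margin bounds \cite{LST,McA}. From \cite{LS} we take the idea of tuning the randomization to the empirical error and controlling what remains by Rademacher complexity.

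\begin{lemma}\label{lem:local}
Fix $a$, $r>0$, $L\ge1$ and $t>0$, and let $\eps=(r^2L+t)/n$. With probability at least $1-e^{-t}$, every $r$-pair with $P_n\Phi(\underline g)\le6e^{-L}$ satisfies
\[
P(\cB)\le P_n\Phi(\underline g)+C\big(\sqrt{e^{-L}\eps}+\eps\big).
\]
\end{lemma}

We also use the fact that the regularizer and the empirical error cannot both be very small.

\begin{lemma}\label{lem:feasible}
If $\alpha\in\Lambda$ and $\Omega(\alpha)\le B^2\le\gamma/4$, then $\hR(f)\ge1/(8nB^2)$.
\end{lemma}

For $\gamma>0$, $B\in(0,1]$ and $\tau\in[0,1]$, define
\begin{equation}\label{eq:D}
\ell=\ln(e+n\gamma),\qquad L=\min\{\ln(e/\tau),\ell\},\qquad
D=\min\Big\{\frac{B^2L}{\gamma^2},\ \frac{\sqrt{L\ell}}{\gamma}\Big\},
\end{equation}
with $L=\ell$ when $\tau=0$.

\begin{theorem}[Error of the Kernel Classifier]\label{thm:upper}
Let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\alpha\in\Lambda$ and all $\gamma,B,\tau$ as above with $\Omega(\alpha)\le B^2$ and $\hR(f)\le\tau$,
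\begin{equation}\label{eq:main}
R(f)\le\hR(f)+C\left(\sqrt{\tau\,\frac{D+\ln(e/\delta)}n}+\frac{D+\ln(e/\delta)}n\right).
\end{equation}
Moreover, for fixed $B$ and $\gamma$, with probability at least $1-\delta$, every $\alpha\in\Lambda$ with $\Omega(\alpha)\le B^2$ satisfies
\begin{equation}\label{eq:explicit}
R(f)\le\hR(f)+\frac{10B}{\gamma\sqrt n}+\sqrt{\frac{\ln(1/\delta)}{2n}} .
\end{equation}
\end{theorem}

\begin{remark}
The classifier and the empirical error are those of \eqref{eq:old}, and no assumption has been added. Inequality \eqref{eq:explicit} improves \eqref{eq:old} for all parameter values. In \eqref{eq:main}, one may choose $\gamma$ after seeing the data and take $B^2=\Omega(\alpha)$ and $\tau=\hR(f)$.
\end{remark}

\begin{remark}
Up to constants, \eqref{eq:main} is never worse than the binary bound of \cite{LS}. Indeed, $D\le(B^2/\gamma^2)\ln(e/\tau)$. Also $D\le\ell\min\{B^2/\gamma^2,1/\gamma\}\le(B^2/\gamma^2)\ln(e+n\gamma^2/B^2)$, because $x\ln(e+n/x)$ is increasing in $x$. The lower bound of \cite{GKL} is not contradicted, since it allows every vector in the Hilbert ball.
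\end{remark}

\section{A Matching Lower Bound}\label{sec:lower}

The next theorem shows that, at fixed confidence, \eqref{eq:main} has the right order in all of $n,\gamma,B$ and $\tau$.

\begin{theorem}[Optimality]\label{thm:lower}
There are absolute constants $C_1,C_2$ with the following property. Let $c\ge2$, let $K$ be the Gaussian kernel of any bandwidth, let $\tau\in[0,1]$, and suppose that
\begin{equation}\label{eq:range}
n\gamma\ge C_1,\qquad C_1\gamma\le B\le1,\qquad
B^2\ge C_1\min\{\gamma,1/(n\tau)\}.
\end{equation}
Then there are a dimension $d$ and a distribution $P$ on $\R^d\times[c]$ such that, with probability at least $3/4$, some $\alpha\in\Lambda$ satisfies $\Omega(\alpha)\le B^2$, $\hR(f)\le\tau$ and
\[
R(f)\ge\hR(f)+\frac1{C_2}\left(\sqrt{\frac{\tau D}n}+\frac Dn\right).
\]
\end{theorem}

\begin{remark}
Up to constant factors, \eqref{eq:range} excludes only degenerate cases. If $n\gamma\le1$, then $D\ge n$, because $B^2\ge\Omega(\alpha)\ge1/n$. If $B\le\gamma/2$, then $M\le\gamma/2$ everywhere. If $B^2<\frac18\min\{\gamma,1/(n\tau)\}$, no admissible $\alpha$ exists, by Lemma~\ref{lem:feasible}.
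\end{remark}

As in \cite{GKL}, the classifier in the proof errs on points that the sample under-represents. The additional difficulty is that it must be a convex combination of sample points. We arrange that one sample point, of weight about $\gamma\sqrt k$, causes $k$ chosen errors. The sample is large enough to offer every such choice when $k$ is about $\ell/L$. This explains the factor $\sqrt{L\ell}$.

\section{Extension to General Similarity-Based Classifier}\label{sec:general}

As in \cite{Yang17,YangLi}, let $S=S^+-S^-$, where $S^\pm$ are continuous PSD kernels on the data domain with $S^\pm(x,x)\le R_0^2$. We now let the classifier use an arbitrary labeling $\cY=(\tilde y_i)\in[c]^n$, which may depend on the sample. Its score vector $h_S(x)\in\R^c$ has coordinates
\[
h_S(x,y)=\sum_{i:\,\tilde y_i=y}\alpha_iS(x,x_i).
\]

\begin{theorem}[Error of the General Similarity-Based Classifier]\label{thm:general}
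Fix $\delta\in(0,1)$ and $F:\R^c\times[c]\to\R$ with $|F(u,y)-F(u',y)|\le2\|u-u'\|_\infty$. With probability at least $1-\delta$, simultaneously for all $\cY\in[c]^n$, $\alpha\in\Lambda$ and $\gamma>0$,
\[
P\{(x,y):F(h_S(x),y)\le0\}\le\hat p+C\big(\sqrt{\hat p\,\eps_\gamma}+\eps_\gamma\big),
\]
where
\[
\hat p=\frac1n\sum_{i=1}^n\Phi\Big(\frac{F(h_S(x_i),y_i)}\gamma\Big),\qquad
\eps_\gamma=\frac{(1+R_0^2/\gamma)\ln(cn)+\ln(1/\delta)}n .
\]
\end{theorem}

\begin{remark}
Take $\tilde y_i=y_i$ and $F(u,y)=u_y-\max_{y'\ne y}u_{y'}$. The left side is then at least the generalization error, and $\hat p$ is the ramp loss of the usual multi-class margin, as in \cite{YangLi}. Thus the improvement from $1/\gamma^2$ to $1/\gamma$ also holds for that smaller empirical error, with no constraint on the regularizers. The construction for Theorem~\ref{thm:lower} uses only two labels, so the two margins agree on it. Hence Theorem~\ref{thm:general} is optimal up to its logarithmic factor.
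\end{remark}

\section{Applications}\label{sec:app}

\subsection{Discriminative Similarity at Small Margins}

The cut objective is derived for $\gamma\ge c-1$ in \cite{Yang17} and for $\gamma\ge1$ in \cite{YangLi}. Theorem~\ref{thm:upper} is informative down to $\gamma$ of order $1/n$, so we record a version for every $\gamma$. Write $K_{ij}=K(x_i,x_j)$ and $d_i=\sum_j\alpha_jK_{ij}$. Since $M(z_i)=d_i-2\sum_{j:y_j\ne y_i}\alpha_jK_{ij}$ and $\Phi(t)\le(1-t)_+$,
\begin{equation}\label{eq:cut}
\hR(f)\le\mathcal J_\gamma(\alpha,\cY):=
\frac1n\sum_i\Big(1-\frac{d_i}\gamma\Big)_+
+\frac1{n\gamma}\sum_{i<j}2(\alpha_i+\alpha_j)K_{ij}\one_{y_i\ne y_j}.
\end{equation}
This holds deterministically for every labeling $\cY=(y_i)$. The first term does not involve the labels, and the second is the cut of \cite{Yang17}. The objective is convex in $\alpha$. For $\gamma\ge1$ it is their unregularized objective, up to an additive constant and scaling.

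\subsection{Application to Clustering and Semi-Supervised Learning}

In both tasks the labeling is chosen after seeing the data, so it need not be an independent sample from any distribution. Theorem~\ref{thm:general} still gives a guarantee: if the objective is small, new points rarely fall near the boundary between clusters. Let $h_{(1)}(x)\ge h_{(2)}(x)$ be the two largest class scores.

\begin{corollary}
Fix $\gamma>0$, and let $X,x_1,\dots,x_n$ be i.i.d. With probability at least $1-\delta$ over $x_1,\dots,x_n$, every labeling $\cY\in[c]^n$ and every $\alpha\in\Lambda$ satisfy
\[
\Pr\nolimits_X\big[h_{(1)}(X)-h_{(2)}(X)\le\gamma/2\big]
\le3\mathcal J_\gamma(\alpha,\cY)+C\,\frac{(1+1/\gamma)\ln(cn)+\ln(1/\delta)}n .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:general} with $S=K$ and $F(u,y)=u_{(1)}-u_{(2)}-\gamma/2$, at margin $\gamma/2$. We have $\Phi(2t-1)\le2\Phi(t)$, and $h_{(1)}(x)-h_{(2)}(x)\ge M(x,y)$ for every $y$. Hence $\hat p\le2\mathcal J_\gamma$ by \eqref{eq:cut}. Finally, $C\sqrt{\hat p\eps}\le\hat p/2+C^2\eps/2$.
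\end{proof}

\section{Conclusions}

We have determined, up to absolute constants, the worst-case generalization gap of the kernel classifier behind discriminative similarity. It does not depend on the number of classes, and its complexity is at most linear in $1/\gamma$, apart from an explicit logarithm. The lower bound concerns guarantees that are uniform over the weights, and it lets the dimension grow. A particular algorithm or a fixed dimension may allow a better rate. For the usual multi-class margin, a logarithmic gap remains between Theorems~\ref{thm:lower} and~\ref{thm:general}.

\section{Appendix}

All function classes below depend continuously on parameters from separable spaces, so their suprema are measurable. We use four standard facts.

\begin{itemize}
\item[(F1)] \emph{Contraction} \cite{MZ}. If each $\varphi_i$ is $\beta$-Lipschitz, then for any real functions $b,t_1,\dots,t_k$ of an index $\theta$,
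\[
\E\sup_\theta\Big[b(\theta)+\sum_i\sigma_i\varphi_i(t_i(\theta))\Big]
\le\E\sup_\theta\Big[b(\theta)+\beta\sum_i\sigma_it_i(\theta)\Big].
\]
\item[(F2)] \emph{Rademacher bound} \cite[Theorem 3.3]{MRT}. For a class $\cU$ with values in $[0,1]$, with probability at least $1-\delta$, all $u\in\cU$ satisfy $Pu\le P_nu+2\omega(\cU)/\sqrt n+\sqrt{\ln(1/\delta)/(2n)}$.
\item[(F3)] \emph{Maurey's lemma} \cite{Pisier}. Let $v$ be a convex combination of Hilbert space vectors of squared norm at most $A$. Then some average of $m$ of these vectors, with repetition allowed, is within squared distance $A/m$ of $v$.
\item[(F4)] \emph{PAC-Bayes bound} \cite{Seeger,McA}. Fix a prior $\pi$ on a family of $\{0,1\}$-valued losses. With probability at least $1-\delta$, for every posterior $\rho$ the averaged loss $q$ satisfies $Pq\le P_nq+\sqrt{2\eta P_nq}+2\eta$, where $\eta=[\KL(\rho\|\pi)+\ln((n+1)/\delta)]/n$.
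\end{itemize}

We also fix notation for Gaussian perturbations in a separable Hilbert space with orthonormal basis $(b_j)$. Let $\pi_v$ be the law of a sequence $\zeta$ of independent variables $\zeta_j\sim\mathcal N(\ip v{b_j},1)$, and put $G_\zeta(\psi)=\limsup_k\sum_{j\le k}\zeta_j\ip{b_j}\psi$. This function is jointly measurable, and
\begin{equation}\label{eq:gauss}
G_\zeta(\psi)\sim\mathcal N(\ip v\psi,\|\psi\|^2)\ \text{ under }\pi_v,
\qquad \KL(\pi_v\|\pi_{v'})=\tfrac12\|v-v'\|^2 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:signs}}

The signs are independent and $\E(1+s_y)^2=2$, so $\E\|v_s\|^2=2(\Omega+2\Omega)=6\Omega$. The claim about the minimum follows from \eqref{eq:signs} and $h\ge0$.

Suppose $y^*=f(x)\ne y$, and let $V=\sum_{y'\ne y}s_{y'}h(x,y')$. The minimum in the lemma equals $h(x,y)-|V|$, and
\[
\E|V|\ge\E[s_{y^*}V]=h(x,y^*)\ge h(x,y).
\]
With probability at least $1/4$, we have $s_{y^*}=1$ and the remaining terms of $V$ have a nonnegative sum. In that event $V\ge h(x,y)$. \qed

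\subsection{Proof of Lemma~\ref{lem:rad}}

Fix $z'_1,\dots,z'_k$ and $\eta>0$. If $\E\|v\|^2\le r^2$, then
\[
\sum_i\sigma_i\E_v\varphi(g_v(z'_i))
\le\eta r^2+\sup_{w\in\cG}\Big[\sum_i\sigma_i\varphi(g_w(z'_i))-\eta\|w\|^2\Big].
\]
By (F1), the expectation of the right side is at most
\[
\eta r^2+\E\sup_w\Big[\beta\Big\langle w,\sum_i\sigma_i\Psi(z'_i)\Big\rangle-\eta\|w\|^2\Big]
=\eta r^2+\frac{\beta^2k}{4\eta}.
\]
Minimizing over $\eta$ gives $\beta r\sqrt k$, which proves the second claim. For the first, write
\[
\mu=\E\,g_{(v+v')/2}-\E\,|\ip{(v-v')/2}\Psi| .
\]
Both vectors $(v\pm v')/2$ have second moment at most $r^2$. Apply the second claim to each term, with offset zero for the last one, and use subadditivity of $\omega$. \qed

\subsection{Proof of Lemma~\ref{lem:local}}

\emph{Step 1: a surrogate loss.} Let $\bar G$ be the upper tail function of the standard normal law. For an $r$-pair define
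\[
q=\E\,\bar G\big(\sqrt{8L}\,g_v\big),\qquad u=\frac{\Phi(\mu)}{\max\{1,8q\}}\in[0,1].
\]
On $\cB$ we have $\Phi(\mu)=1$ and $q\ge1/8$. Where $\underline g\ge1/2$ we have $q\le e^{-L}$, and elsewhere $\Phi(\underline g)\ge1/2$. Therefore
\begin{equation}\label{eq:sandwich}
\one_{\cB}\le8uq\le\Phi(\underline g),\qquad q\le2\Phi(\underline g)+e^{-L}.
\end{equation}

Let $\cU$ be the class of all such $u$. By Lemma~\ref{lem:rad} and (F1), the factors $\Phi(\mu)$ and $1/\max\{1,8q\}$ range over classes with $\omega\le2r$ and $\omega\le16r\sqrt L$, respectively. Both take values in $[0,1]$. The identity $xy=\frac14[(x+y)^2-(x-y)^2]$ and (F1) give
\[
\omega_0:=\omega(\cU)\le\tfrac32\big(2r+16r\sqrt L\big)\le27r\sqrt L .
\]

\emph{Step 2: deviations on a fixed set.} For a measurable set $A$, put $N_A=nP_n\one_A$ and $\Delta_A=n\sup_{u\in\cU}(P-P_n)(u\one_A)$. We claim that for $0<\lambda\le1/7$,
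\begin{equation}\label{eq:mgf}
\E\exp(\lambda\Delta_A-24\lambda^2N_A)\le e^{\omega_0^2/2}.
\end{equation}
Symmetrization gives $\E e^{2\lambda\Delta_A}\le\E e^{4\lambda V}$, where $V=\sup_u\sum_{i:z_i\in A}\sigma_iu(z_i)$. Given the sample, $V$ has mean at most $\omega_0\sqrt{N_A}$. It depends on $N_A$ signs, and each changes it by at most $2$. The bounded differences inequality yields
\[
\E_\sigma e^{4\lambda V}\le\exp\big(4\lambda\omega_0\sqrt{N_A}+8\lambda^2N_A\big)
\le\exp(\omega_0^2+12\lambda^2N_A).
\]
For $x\in[0,1]$, the binomial variable $N_A$ satisfies $\E e^{xN_A}\le e^{2xnP(A)}$ and $\E e^{-xN_A}\le e^{-xnP(A)/2}$. Hence
\[
\E e^{2\lambda\Delta_A}\le e^{\omega_0^2+24\lambda^2nP(A)},\qquad
\E e^{-48\lambda^2N_A}\le e^{-24\lambda^2nP(A)}.
\]
The Cauchy--Schwarz inequality now proves \eqref{eq:mgf}.

\emph{Step 3: a random set.} Let $A_\zeta=\{z:\sqrt{8L}\,a(z)+G_\zeta(\Psi(z))\le0\}$, and fix $\lambda=\min\{1/7,\sqrt{\eps e^L}\}$. By \eqref{eq:mgf}, Fubini's theorem and Markov's inequality, with probability at least $1-e^{-t}$,
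\[
\E_{\zeta\sim\pi_0}\exp\big(\lambda\Delta_{A_\zeta}-24\lambda^2N_{A_\zeta}\big)\le e^{\omega_0^2/2+t}.
\]
Work on this event. Given an $r$-pair, let $\rho$ be the mixture $\E\,\pi_{\sqrt{8L}\,v}$. By \eqref{eq:gauss} and convexity, $\KL(\rho\|\pi_0)\le4Lr^2$. Also $\rho\{\zeta:z\in A_\zeta\}=q(z)$ for every $z$. Thus
\[
\E_\rho N_{A_\zeta}=nP_nq,\qquad \E_\rho\Delta_{A_\zeta}\ge n(P-P_n)(uq).
\]
The change of measure inequality $\E_\rho Z\le\KL(\rho\|\pi_0)+\ln\E_{\pi_0}e^Z$ gives
\[
(P-P_n)(uq)\le24\lambda P_nq+\frac{4Lr^2+\omega_0^2/2+t}{\lambda n}.
\]
If $P_n\Phi(\underline g)\le6e^{-L}$, then $P_nq\le13e^{-L}$ by \eqref{eq:sandwich}. The right side is then at most $C(\lambda e^{-L}+\eps/\lambda)\le C(\sqrt{e^{-L}\eps}+\eps)$. The first part of \eqref{eq:sandwich} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:feasible}}

Since $\sum_i\alpha_ih(z_i)\le B^2$, the set $I=\{i:h(z_i)\le2B^2\}$ has total weight at least $1/2$. Each $i\in I$ has $\alpha_i\le h(z_i)\le2B^2$, so $|I|\ge1/(4B^2)$. Each also has $M(z_i)\le\gamma/2$, and so contributes at least $1/(2n)$ to $\hR(f)$. \qed

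\subsection{Proof of Theorem~\ref{thm:upper}}

For \eqref{eq:explicit}, take $a=0$ and the pair $(v_s/\gamma,v_{-s}/\gamma)$. By Lemma~\ref{lem:signs}, it is an $r$-pair with $r=\sqrt6B/\gamma$, and
\[
\one_{f(x)\ne y}\le\Phi(\mu)\le\Phi(M/\gamma).
\]
Apply (F2) to the functions $\Phi(\mu)$ of all $r$-pairs, a class that does not depend on the sample. Lemma~\ref{lem:rad}, (F1) and $4\sqrt6<10$ give \eqref{eq:explicit}. We turn to \eqref{eq:main}.

\emph{Step 1: the good event.} Put $\xi_i=\sqrt2(-\phi(x_i),2e_{y_i}\otimes\phi(x_i))$. Then $\|\xi_i\|^2=10$ and $v_{\one}=\sum_i\alpha_i\xi_i$. For a multiset $J$ of $m$ indices, let $\xi_J=\frac1m\sum_{i\in J}\xi_i$. For $m\le n$ there are at most $(2en/m)^m$ such multisets. We apply Lemma~\ref{lem:local}, with an integer $L'\ge1$ in the role of $L$, in two families of cases.
\begin{itemize}
\item[(a)] For all integers $j,L'\ge1$, use $a=0$, $r^2=j$ and $t=\ln(1/\delta)+j+L'$.
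\item[(b)] For all integers $N,L'\ge1$ and $1\le m\le n/2$, and all $J$ of size $m$, condition on $(z_i)_{i\in J}$. Apply the lemma to the remaining $n'\ge n-m$ points, with
\[
a=N\ip{\xi_J}\Psi,\qquad r^2=\frac{10N^2}m,\qquad
t=\ln\frac1\delta+N+L'+m+m\ln\frac{2en}m .
\]
\end{itemize}
The total failure probability is at most $\delta[(e-1)^{-2}+(e-1)^{-3}]<\delta$. Assume that no failure occurs.

Fix admissible $\alpha,\gamma,B,\tau$. Let $L$ be as in \eqref{eq:D}, and put $L'=\lfloor L\rfloor$ and $\eps_*=(D+\ln(e/\delta))/n$. Then $\hR(f)\le\tau\le e^{1-L'}$. If $B^2\le\gamma/4$, Lemma~\ref{lem:feasible} gives $1/(n\gamma)\le2\tau$. Otherwise $D\ge1/(4\gamma)$. In both cases
\begin{equation}\label{eq:eL}
e^{-L'}\le e^{1-L}\le\tau+\frac e{n\gamma}\le C(\tau+\eps_*).
\end{equation}

\emph{Step 2: the case $D=B^2L/\gamma^2$.} Use (a) with $j=\lceil6B^2/\gamma^2\rceil$ and the pair $(v_s/\gamma,v_{-s}/\gamma)$. By Lemma~\ref{lem:signs}, $\underline g=M/\gamma$ and $\cB$ contains every error of $f$.

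If $B\le\gamma/2$, then $M\le h\le B$ forces $\tau\ge1/2$, so $L\le2$. Otherwise $L\le4D$. Hence $jL\le6D+L\le10D+2$, and
\[
r^2L'+t\le3jL+\ln(1/\delta)\le Cn\eps_* .
\]
Lemma~\ref{lem:local} and \eqref{eq:eL} give \eqref{eq:main}.

\emph{Step 3: the case $D=\sqrt{L\ell}/\gamma<B^2L/\gamma^2$.} Here $m_0:=\sqrt{L/\ell}/\gamma>1$, and so $\gamma<1$. Put
\[
m=\lceil m_0\rceil\le2m_0,\qquad N=\lceil1/\gamma\rceil\le2/\gamma .
\]
Note that $D=m_0\ell$. If $m>n/2$, then $D>n/4$ and \eqref{eq:main} is trivial. Otherwise (F3) gives $J$ with $\|v_{\one}-\xi_J\|^2\le10/m$. Use (b) with the deterministic pair $v=v'=N(v_{\one}-\xi_J)$. Then $\underline g=NM$, and $\cB=\{M\le0\}$ contains every error of $f$.

Since $\Phi(NM)\le\Phi(M/\gamma)$, the mean of $\Phi(\underline g)$ over the remaining points is at most
\[
\frac n{n-m}\hR(f)\le\min\Big\{\hR(f)+\frac{2m}n,\ 6e^{-L'}\Big\}.
\]
Moreover,
\[
r^2L'\le\frac{40L}{\gamma^2m_0}=40D,\qquad
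m\ln\frac{2en}m\le2m_0\ln\big(2en\gamma\sqrt\ell\big)\le8D,
\]
and each of $N,L',m$ is at most $2D$. Thus $(r^2L'+t)/n'\le C\eps_*$. Lemma~\ref{lem:local} and \eqref{eq:eL} again give \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

By scaling, assume $K(x,x')=\exp(-\|x-x'\|^2/2)$. Only labels $1$ and $2$ are used. We first choose a small absolute constant $\kappa\in(0,1)$, and then take $C_1$ large in terms of $\kappa$. The constants $C$ depend on neither.

\emph{Step 1: parameters.} Let $t=\max\{\tau,D/n\}$. It suffices to produce a gap of order $\sqrt{tD/n}$.

By \eqref{eq:range}, $D/L\ge C_1$ and $D/n\le\ell/(n\gamma)\le e^{-\ell/2}$. Also $t\ge1/(n\gamma)$. Indeed, $D\ge1/\gamma$ if $B^2\ge\gamma$, and otherwise \eqref{eq:range} gives $\tau\ge C_1/(nB^2)$. It follows that $t\le1$ and $L/2\le\ln(e/t)\le2L$. Define
\begin{gather*}
Q=\lceil e^{72}/t\rceil,\qquad k_0=\lfloor\kappa D/L\rfloor,\qquad
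k=\min\Big\{k_0,\ \max\Big\{1,\Big\lfloor\frac{\ln(n\gamma)}{\ln(Q+1)}\Big\rfloor\Big\}\Big\},\\
m=\lfloor k_0/k\rfloor,\qquad b=82\gamma\sqrt k .
\end{gather*}
Then $\ln Q\ge\max\{72,L/2\}$, $\ln(Q+1)\le CL$, and $\kappa D/(4L)\le mk\le\kappa D/L$. We claim that
\begin{equation}\label{eq:params}
mk\ln Q\ge\kappa D/8,\qquad mb^2\le C\kappa B^2,\qquad
mb\le C\sqrt\kappa,\qquad m(Q+1)^k\le C\sqrt\kappa\,n .
\end{equation}
The first two follow from the bounds on $mk$ and from $D/L\le B^2/\gamma^2$.

For the third, if $k=k_0$ then $m=1$, and the second inequality applies. Otherwise $k\ge\ell/(CL)$, so $m\sqrt k\le\kappa\sqrt{\ell/L}/(\gamma\sqrt k)\le C\kappa/\gamma$.

For the fourth, if $k=1$ then $m(Q+1)\le C\kappa D/t\le C\kappa n$. If $k\ge2$, then $(Q+1)^k\le n\gamma$, and $m\gamma\le mb\le C\sqrt\kappa$.

Finally, set
\[
p=\frac1{4mkQ}\quad\text{if }\tau\ge D/n,\qquad
p=\min\Big\{\frac1{4mkQ},\frac{\ln Q}{4n}\Big\}\quad\text{otherwise}.
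\]
In both cases $mkp\ge\kappa t/C$.

\emph{Step 2: the distribution.} The support consists of $m$ blocks and one star. These components are translated so far apart that $K\le\gamma^2$ between different components.

A block is built on orthonormal vectors $e_*$ and $e_{j,i}$, where $j\in[k]$ and $0\le i\le Q$. It contains:
\begin{itemize}
\item an \emph{anchor} at the origin, with label $1$;
\item $k$ \emph{groups} of \emph{test points}, the $j$th being $\{e_{j,i}:1\le i\le Q\}$, with label $1$;
\item a \emph{selector} $u_T=2e_*+k^{-1/2}\sum_je_{j,T_j}$ for each $T\in\{0,\dots,Q\}^k$, with label $2$.
\end{itemize}
Within a block,
\begin{equation}\label{eq:kernel}
K(0,e_{j,i})=e^{-1/2},\qquad K(0,u_T)=e^{-5/2},\qquad
K(e_{j,i},u_T)=\exp\big(-3+\one_{T_j=i}/\sqrt k\big).
\end{equation}
Two points of a block have $K\ge e^{-1}$ if their labels agree, and $K\le e^{-2}$ otherwise.

The star will absorb the unused weight. It has a \emph{hub} with label $2$ and $U$ \emph{satellites} with label $1$. The satellites lie in orthogonal directions from the hub, at distance $\sqrt{2\ln(1/\gamma)}$. Thus $K=\gamma$ between the hub and a satellite, and $K=\gamma^2$ between two satellites. There are two cases.
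\begin{itemize}
\item[(A)] If $B^2\ge C_1\gamma$, take $U=\lfloor1/(4\gamma)\rfloor$ satellites, of total probability $1/4$.
\item[(B)] Otherwise $n\tau\ge C_1/B^2$. Take $U=100n^2$ satellites, of total probability $\tau/4$.
\end{itemize}
Each test point has probability $p$, so together they have probability at most $1/4$. The selectors have total probability $1/4$, and the hub has probability $1/8$. The anchors share the remainder, which is at least $1/8$. Points of the same kind are equally likely.

\emph{Step 3: rare test points.} Let $Z\sim\mathrm{Bin}(n,p)$. We find $\theta\in[0,np]$ such that
\begin{equation}\label{eq:rare}
\Pr[Z\le\theta]\ge Q^{-1/2},\qquad np-\theta\ge\min\big\{np,\tfrac16\sqrt{np\ln Q}\big\}.
\end{equation}
If $np\le\frac14\ln Q$, take $\theta=0$ and use $(1-p)^n\ge e^{-2np}$.

Otherwise let $\eta=\sqrt{\ln Q/(36np)}<1/3$ and $\theta=(1-\eta)np$. Note that $\eta^2np\ge2$. Under $\mathrm{Bin}(n,(1-2\eta)p)$, the event $\{Z\le\theta\}$ has probability at least $1/2$ by Chebyshev's inequality. The relative entropy of this law with respect to $\mathrm{Bin}(n,p)$ is at most $n(2\eta p)^2/(p(1-p))\le8\eta^2np$. By data processing,
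\[
\tfrac12\ln\frac1{\Pr[Z\le\theta]}\le8\eta^2np+\ln2\le9\eta^2np=\tfrac14\ln Q .
\]
This proves \eqref{eq:rare}.

Call a test point \emph{rare} if it occurs at most $\theta$ times in the sample. In each block, let $T_j$ be the index of the first rare point of group $j$, or $0$ if there is none. Call the block \emph{good} if its anchor and this selector $u_T$ both occur in the sample. Call a group \emph{successful} if its block is good and $T_j\ne0$.

Multinomial counts are negatively associated \cite{JP}. In particular, the probability that several counts all exceed $\theta$ is at most the product of the individual probabilities. So a group has no rare point with probability at most $e^{-\sqrt Q}$.

Now condition on which observations are selectors and on the values of all other observations. This determines $T$, while the sampled selectors remain independent and uniform. Hence $u_T$ is absent with the same probability as a fixed selector. A group is therefore unsuccessful with probability at most
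\[
e^{-\sqrt Q}+e^{-n/(8m)}+e^{-n/(4m(Q+1)^k)}\le0.05,
\]
by \eqref{eq:params} for small $\kappa$. By Markov's inequality, at least $mk/2$ groups are successful with probability at least $0.9$.

\emph{Step 4: the sample in the star.} The hub occurs with probability at least $0.99$. Let $U'$ be the number of distinct satellites in the sample.

In case (A), each satellite is absent with probability at most $e^{-n\gamma}$. So $U'\ge U/2\ge1/(16\gamma)$ with probability at least $0.99$.

In case (B), Chebyshev's inequality and a union bound show that, with probability at least $0.98$, no satellite occurs twice and $|U'-n\tau/4|\le5\sqrt{n\tau}$. Then $n\tau/8\le U'\le n\tau/2$.

In both cases $1/U'\le B^2/2$. The events of Steps 3 and 4 hold together with probability at least $3/4$, and we assume them from now on.

\emph{Step 5: the weights.} A weight assigned to a point is placed on one of its occurrences in the sample.
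\begin{itemize}
\item In a good block, give $u_T$ weight $b$ and the anchor weight $b\exp(-\frac52+\frac1{2\sqrt k})\le b$.
\item In any other block, give weight $b$ to one sampled point of each label that occurs there.
\item Give the hub weight $2\gamma$, and divide the remaining weight equally among the $U'$ sampled satellites.
\end{itemize}
By \eqref{eq:params}, the remaining weight is at least $1-2mb-2\gamma\ge1/2$, so $\alpha\in\Lambda$. Distinct weighted points with the same label have $K\le\gamma^2$. Therefore
\[
\Omega(\alpha)\le2mb^2+4\gamma^2+1/U'+\gamma^2\le B^2 .
\]

\emph{Step 6: the margins.} First count only the weights inside a given block. In a good block, \eqref{eq:kernel} shows that the margin at the test point $e_{j,i}$ is
\[
be^{-3}\Big(e^{1/(2\sqrt k)}-e^{\one_{T_j=i}/\sqrt k}\Big).
\]
It is negative exactly when $i=T_j$, and its absolute value is at least $be^{-3}/(2\sqrt k)\ge2\gamma$. The anchor has margin $be^{-5/2}(e^{1/(2\sqrt k)}-1)\ge2\gamma$. Every selector has margin at least $b(e^{-1}-e^{-2})\ge2\gamma$. The last bound also holds at every sampled point of a block that is not good.

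The other components change these margins by at most $\gamma^2$. Thus the chosen rare point of each successful group is misclassified, and all other sampled points in the blocks have zero loss. By \eqref{eq:params}, \eqref{eq:rare}, $mkp\ge\kappa t/C$ and $t\ge D/n$, the blocks contribute at least
\begin{equation}\label{eq:gain}
\frac{mk}2\Big(p-\frac\theta n\Big)
\ge\frac12\min\Big\{mkp,\ \frac16\sqrt{mkp\cdot\frac{mk\ln Q}n}\Big\}
\ge\frac\kappa C\sqrt{\frac{tD}n}
\end{equation}
to $R(f)-\hR(f)$. Their contribution to $\hR(f)$ is at most $mk\theta/n$. This is zero if $\tau<D/n$, and at most $1/(4Q)\le\tau/4$ otherwise.

The hub has margin at least $2\gamma-\gamma=\gamma$. In case (A), each sampled satellite has weight at least $1/(2U)\ge2\gamma$, and hence margin at least $\gamma$. The star then contributes nothing to $\hR(f)$.

In case (B), the star contributes at most $U'/n\le\min\{\tau/2,\ \tau/4+5\sqrt{\tau/n}\}$ to $\hR(f)$. Every unsampled satellite is misclassified, since its scores are at most $\gamma^2$ for label $1$ and at least $2\gamma^2$ for label $2$. So the star contributes at least $(\tau/4)(1-n/U)$ to $R(f)$, and it reduces the gap by at most $6\sqrt{\tau/n}$. Since $D\ge C_1$, this is at most half of the last expression in \eqref{eq:gain}.

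In both cases $\hR(f)\le\tau$ and $R(f)-\hR(f)\ge(\kappa/C)\sqrt{tD/n}$. Finally, $2\sqrt{tD/n}\ge\sqrt{\tau D/n}+D/n$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

Rescaling $S$, $F$ and $\gamma$, assume $2R_0^2=1$. Let $\phi^\pm$ be feature maps of $S^\pm$. Put $\psi=(\phi^+,\phi^-)$ and $\tilde\psi=(\phi^+,-\phi^-)$. Both have norm at most $1$, and
\[
h_S(x,y)=\ip W{e_y\otimes\psi(x)},\qquad W=\sum_i\alpha_i\,e_{\tilde y_i}\otimes\tilde\psi(x_i).
\]

For $1\le m\le n/2$ and a sequence $J\in([n]\times[c])^m$, let
\[
W_J=\frac1m\sum_{(i,y)\in J}e_y\otimes\tilde\psi(x_i),\qquad \nu=\frac1{m\sqrt{2\ln(2cn)}} .
\]
Let $h_\zeta(x)$ be the vector with coordinates $\nu G_\zeta(e_y\otimes\psi(x))$. Condition on the observations indexed by $J$. Apply (F4) to the remaining observations, with prior $\pi_{W_J/\nu}$, loss $\one\{F(h_\zeta(x),y)\le2/m\}$ and failure probability $\delta(2cn)^{-m}$. These probabilities sum to at most $\delta$ over all $m$ and $J$. Assume that no failure occurs.

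Fix $\cY$ and $\alpha$. Let $p$ be the probability to be bounded, and let $\hat L_\gamma$ be the fraction of indices with $F(h_S(x_i),y_i)\le\gamma$. We claim that for every $\gamma>0$,
\begin{equation}\label{eq:indicator}
p\le\hat L_\gamma+C\Big(\sqrt{\hat L_\gamma\eps_\gamma}+\eps_\gamma\Big).
\end{equation}
Take $m=\lceil4/\gamma\rceil$. The claim is trivial if $m>n/2$. Otherwise (F3) gives $J$ with $\|W-W_J\|^2\le1/m$. By \eqref{eq:gauss}, the posterior $\pi_{W/\nu}$ has relative entropy at most $m\ln(2cn)$ with respect to the prior. So $\eta\le C\eps_\gamma$ in (F4).

Under this posterior, for each $x$, the Gaussian tail bound gives $\|h_\zeta(x)-h_S(x)\|_\infty\le1/m$ with probability at least $1-1/n$. Hence the averaged loss satisfies
\[
\one\{F(h_S(x),y)\le0\}-\frac1n\le q(x,y)\le\one\{F(h_S(x),y)\le\gamma\}+\frac1n .
\]
Its mean over the remaining observations is at most $\hat L_\gamma+(2m+1)/n$. Now (F4) proves \eqref{eq:indicator}.

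It follows that $p\le\hat L_\gamma+C\sqrt{p\,\eps_\gamma}$. This is immediate if $p\le\max\{\hat L_\gamma,\eps_\gamma\}$, and otherwise it follows from \eqref{eq:indicator}. Apply this inequality at margin $s\gamma$ and integrate over $s\in(0,1]$. Since $\int_0^1\hat L_{s\gamma}\,ds=\hat p$ and $\eps_{s\gamma}\le\eps_\gamma/s$, we obtain
\[
p\le\hat p+2C\sqrt{p\,\eps_\gamma}.
\]
Solving this quadratic inequality in $\sqrt p$ proves the theorem. \qed

\end{document}
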